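# Optimistic Policy Optimization Has Regret Exponent 5/7 in Non-stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case dynamic regret of the two algorithms that Zhong et al. (2021) introduced for non-stationary linear kernel MDPs: the policy optimization method PROPO and the value iteration method SW-LSVI-UCB. With $T$ steps and variation budget $\Delta$, both regrets were known to lie between $\Delta^{1/3}T^{2/3}$ and $\Delta^{1/4}T^{3/4}$. We show that SW-LSVI-UCB has regret $\tilde\Omega(\Delta^{1/4}T^{3/4})$ for every window length, already on tabular MDPs with four states, fixed rewards and a fixed optimal policy. For PROPO, neither exponent is the right one. When the dimension, horizon and number of actions are fixed, its regret under the best stepsize, restart period and window is $\tilde\Theta(\Delta^{2/7}T^{5/7})$. The upper bound follows from a guarantee for multiplicative policy updates that involves only on-policy errors. The exponent returns to $3/4$ when there are polynomially many actions or when the rewards are adversarial.

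## 1 Introduction

A common way to learn in a changing environment is to fit a model to recent data and act optimistically. Zhong et al. (2021) analyze this approach in linear kernel Markov decision processes (MDPs). They estimate the transitions by regressing next-state values over a sliding window. SW-LSVI-UCB acts greedily on the resulting Q-function, while PROPO takes a mirror descent step and restarts periodically.

For both algorithms they prove a regret bound of order $\Delta^{1/4}T^{3/4}$. Under an orthogonality assumption on the regression features, which they state holds for tabular MDPs, they obtain the minimax order $\Delta^{1/3}T^{2/3}$. They recommend the value-based method when rewards change little. This leaves the following question.

> *Without orthogonality, how far can the guarantees of these two algorithms be improved, and is the answer the same for both?*

The difficulty comes from the regression features, which depend on the estimated value function and therefore change over time. A small change in the features, together with a small change in the kernel, creates a spurious correlation. The regression extrapolates it and confidently underestimates a good action. A greedy method then stops playing that action. PROPO abandons actions slowly and retries them after each restart, so misleading it takes more drift. We measure both effects exactly.

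| Algorithm and setting | Previous upper bound | Regret under the best tuning |
|---|---|---|
| SW-LSVI-UCB, general or tabular MDPs | $\Delta^{1/4}T^{3/4}$ | $\Delta^{1/4}T^{3/4}$ |
| PROPO, fixed number of actions | $\Delta^{1/4}T^{3/4}$ | $\Delta^{2/7}T^{5/7}$ |
| PROPO, $(T/\Delta)^{1/4}$ actions | $\Delta^{1/4}T^{3/4}$ | $\Delta^{1/4}T^{3/4}$ |
| PROPO, adversarial rewards, two actions | $\Delta_P^{1/4}T^{3/4}$ | $\Delta_P^{1/4}T^{3/4}$ |

*Table 1. Worst-case rates for fixed dimension and horizon, up to logarithmic factors. Here $\Delta_P$ is the variation of the transitions alone. The path length of the benchmark is at most the budget shown.*

### 1.1 Our Contributions

- We prove that the $T^{3/4}$ bound for SW-LSVI-UCB is tight on tabular MDPs with one-hot features (Theorem 3.1). In particular, its $T^{2/3}$ guarantee does not extend to tabular MDPs.
- We prove that every tuning of PROPO has regret $\tilde\Omega(\min\{|\mathcal A|^{1/7}\Delta^{2/7}T^{5/7},\Delta^{1/4}T^{3/4}\})$ (Theorem 3.2). With adversarial rewards, two actions suffice for the exponent $3/4$ (Theorem 3.3).
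- We prove a matching $\tilde O(\Delta^{2/7}T^{5/7})$ upper bound for fixed dimension, horizon and action set (Theorem 4.1). It needs no orthogonality and no restriction on the benchmark.

These lower bounds concern the two algorithms. They are not minimax lower bounds for the problem.

### 1.2 Related Work

Sliding-window least squares was analyzed for drifting linear bandits by Cheung et al. (2019), whose extended version uses a similar orthogonality assumption. Zhao and Zhang (2021) showed that a matrix inequality behind the early $T^{2/3}$ analyses is false, and repaired the bounds to $T^{3/4}$. Their counterexample concerns a proof step and gives no regret lower bound. The rate $T^{3/4}$ also appears for linear MDPs (Touati and Vincent, 2020; Zhou et al., 2020). Wang et al. (2026) develop weighted estimators for linear mixture MDPs and list $T^{3/4}$ as the known rate of SW-LSVI-UCB.

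Other algorithms attain $T^{2/3}$ in tabular MDPs (Mao et al., 2021), in several linear settings through non-stationarity tests (Wei and Luo, 2021), and in linear bandits with changing action sets (Hu et al., 2026). We are not aware of a published lower bound above $T^{2/3}$ for either algorithm studied here.

The transition estimator is the value-targeted regression of Ayoub et al. (2020). Lattimore et al. (2020) observed that slight misspecification can defeat an optimistic linear bandit algorithm. Our constructions build on that observation and on spurious regression between trends (Granger and Newbold, 1974).

Our upper bound borrows the monotone improvement of natural policy gradient from Agarwal et al. (2021), and the idea of tracking the probability of the optimal action from Mei et al. (2020). The approximate guarantees of Agarwal et al. involve errors under the comparator's distribution or a distribution mismatch coefficient. Lemma 5.1 involves neither.

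### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\|y\|_A=\sqrt{y^\top Ay}$, and $e_i$ denotes a standard basis vector. Logarithms are natural, and a tilde hides logarithmic factors. The positive constants $c$ and $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Non-stationary MDPs

There are $K$ episodes of $H$ steps, and $T=HK$. The state space $\mathcal S$ and action space $\mathcal A$ are finite. No bound depends on $|\mathcal S|$. Each episode starts at the state $s_1$. The rewards $r_h^k(s,a)\in[0,1]$ and kernels $P_h^k$ are fixed in advance. The agent observes its trajectory $(s_h^k,a_h^k)_h$ and the rewards along it.

Let $V_h^{\pi,k}$ be the value of a policy $\pi$ in episode $k$. For a benchmark sequence $(\pi^{*,k})$, define

$$
\text{D-Regret}(T)=\sum_{k=1}^K\big(V_1^{\pi^{*,k},k}(s_1)-V_1^{\pi^k,k}(s_1)\big).
$$

The path length of the benchmark is

$$
P_T=\sum_{k\ge2}\sum_h\max_s\|\pi_h^{*,k}(\cdot|s)-\pi_h^{*,k-1}(\cdot|s)\|_1 .
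$$

### 2.2 Model Assumptions

**Assumption 2.1.** There are known maps $\phi,\psi$ into $\mathbb R^d$ and unknown vectors $\theta_h^k,\xi_h^k$ with

$$
r_h^k(s,a)=\phi(s,a)^\top\theta_h^k,\qquad P_h^k(s'|s,a)=\psi(s,a,s')^\top\xi_h^k .
$$

They satisfy $\|\phi(s,a)\|_2\le1$, $\sum_{s'}\|\psi(s,a,s')\|_2\le\sqrt d$ and $\|\theta_h^k\|_2,\|\xi_h^k\|_2\le\sqrt d$.

The *transition variation* is $\Delta_P=\sum_{k\ge2,h}\|\xi_h^k-\xi_h^{k-1}\|_2$. The *total variation* is $\Delta_P+\sum_{k\ge2,h}\|\theta_h^k-\theta_h^{k-1}\|_2$.

### 2.3 PROPO and SW-LSVI-UCB

We use unit regularization, as in all the theorems of Zhong et al. (2021). The window of episode $k$ is $W_k=\{\max(1,k-w),\dots,k-1\}$. Set $V_{H+1}^k=0$ and, for $h=H,\dots,1$, let

$$
\eta_h^k(s,a)=\sum_{s'}\psi(s,a,s')V_{h+1}^k(s').
$$

With $\phi_j=\phi(s_h^j,a_h^j)$ and $\eta_j=\eta_h^j(s_h^j,a_h^j)$, the estimates are

$$
\Lambda_h^k=I+\sum_{j\in W_k}\phi_j\phi_j^\top,\qquad \hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{j\in W_k}\phi_j\,r_h^j(s_h^j,a_h^j),
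$$

$$
A_h^k=I+\sum_{j\in W_k}\eta_j\eta_j^\top,\qquad \hat\xi_h^k=(A_h^k)^{-1}\sum_{j\in W_k}\eta_j\,V_{h+1}^j(s_{h+1}^j).
$$

The function $Q_h^k$ is the projection onto $[0,H-h+1]$ of

$$
\phi^\top\hat\theta_h^k+\beta\|\phi\|_{(\Lambda_h^k)^{-1}}+(\eta_h^k)^\top\hat\xi_h^k+\beta'\|\eta_h^k\|_{(A_h^k)^{-1}} .\tag{2.1}
$$

**SW-LSVI-UCB** sets $V_h^k=\max_aQ_h^k(\cdot,a)$ and plays greedily. We assume that ties are broken by a fixed order of the actions.

**PROPO** sets $V_h^k(s)=\langle Q_h^k(s,\cdot),\pi_h^k(\cdot|s)\rangle$. Its policy is uniform at the *restart times* $1,\tau+1,2\tau+1,\dots$. At other times $\pi_h^k\propto\pi_h^{k-1}\exp(\alpha Q_h^{k-1})$. The episodes from one restart up to the next form a *segment*.

**Full-information PROPO**, designed for adversarial rewards, replaces the first two terms of (2.1) by $r_h^k$.

## 3 Lower Bounds

In this section we fix $\nu\in(0,1)$ and a constant $\beta\ge1$, for example the original choice $\beta=\sqrt d$. We assume $10\le\Delta\le K^\nu$ and $K\ge K_0(\beta,\nu)$. The constant $c>0$ depends only on $\beta$. The parameters $w,\tau\ge1$, $\alpha>0$ and $\beta'\ge1$ are arbitrary and may depend on $K$, $\Delta$ and $|\mathcal A|$.

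All hard instances have $H=2$ and four states, and satisfy Assumption 2.1.

**Theorem 3.1 (Lower bound for SW-LSVI-UCB).** For every $w$ and $\beta'$, there is a tabular MDP with one-hot features and total variation at most $\Delta$ on which SW-LSVI-UCB satisfies

$$
\mathbb E[\text{D-Regret}(T)]\ge c\,\Delta^{1/4}T^{3/4}(\log T)^{-1/4}.
$$

The MDP has two actions at $s_1$ and one action elsewhere. Its rewards never change, and the benchmark is a single policy that is optimal in every episode.

*Proof sketch.* The optimistic value of a rarely visited state $x$ depends on its visit count, which a negligible amount of drift can change. We first lower this value by $\gamma\approx w^{-1/2}$, and lower the success probability of the good action by $\gamma/2$ at the same time. The regression infers that the action leads to $x$ half of the time. One more visit to $x$ lowers its value by a constant, and the action is dropped for $\Omega(w)$ episodes. Repeating this gives regret of order $\Delta w^{3/2}$, while the bonus alone costs $K/\sqrt w$. See Appendix B.

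**Remark.** The orthogonality assumption of Zhong et al. requires every $\eta_h^k(s,a)$ to be a multiple of a vector in one fixed orthonormal basis. With one-hot features, $\eta_h^k(s,a)=e_{(s,a)}\otimes V_{h+1}^k$. The assumption therefore requires any two value estimates to be parallel or orthogonal, which tabular MDPs do not ensure. Theorem 3.1 shows that the conclusion can fail together with the assumption.

**Theorem 3.2 (Lower bound for PROPO).** For every $|\mathcal A|\ge2$ and every $\alpha,\tau,w,\beta'$, there is an MDP with $d=9$ and total variation at most $\Delta$ on which PROPO satisfies

$$
\mathbb E[\text{D-Regret}(T)]\ge c\min\Big\{|\mathcal A|^{1/7}\Delta^{2/7}T^{5/7},\ \Delta^{1/4}T^{3/4}(\log T)^{-1/4}\Big\}.
$$

The benchmark is optimal in every episode and has $P_T\le\Delta$.

*Proof sketch.* Regret $\varepsilon$ per episode requires $w\gtrsim\varepsilon^{-2}$ and $\alpha\tau\gtrsim1/\varepsilon$. By the second condition, an action that looks bad is played in only an $\varepsilon/|\mathcal A|$ fraction of episodes.

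We let one reward and the kernel drift by $\gamma$ per window. These two trends act like $w\gamma^2$ false observations of the good action, so $\gamma\approx\sqrt{\varepsilon/|\mathcal A|}$ outweighs the true observations. A unit of budget then sustains the mistake for $w/\gamma$ episodes. Solving $\Delta w/\gamma=\varepsilon K$ gives the first term. See Appendix C.

**Theorem 3.3 (Adversarial rewards).** For every $\alpha,\tau,w,\beta'$, there is an MDP with $d=9$, two actions and $\Delta_P\le\Delta$, and a benchmark with $P_T\le\Delta$, on which full-information PROPO satisfies

$$
\mathbb E[\text{D-Regret}(T)]\ge c\,\Delta^{1/4}T^{3/4}(\log T)^{-1/4}.
$$

The proof, in Appendix D, uses the rewards to make the exploration after each restart uninformative.

## 4 Regret Analysis

The first term in Theorem 3.2 is attained by changing only the window and the restart period. The stepsize below follows the original rule, up to rounding.

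**Theorem 4.1 (Upper bound for PROPO).** Suppose that Assumption 2.1 holds, $K,|\mathcal A|\ge2$, and the total variation is at most $\Delta\in[1,K]$. Set

$$
\tau=w=\lceil(K/\Delta)^{4/7}\rceil,\qquad \alpha=\sqrt{\log|\mathcal A|/(H^2\tau)} .
$$

There is an absolute constant $C$ such that, for all $\beta,\beta'\ge0$ and every benchmark,

$$
\mathbb E[\text{D-Regret}(T)]\le|\mathcal A|^{CH^2}\,d\,(\beta^2+\beta'^2+d\log T)\log T\cdot\Delta^{2/7}T^{5/7}.
$$

With the original bonus multipliers, $\beta^2+\beta'^2=\tilde O(dH^2)$.

**Comparison.** For fixed $d$, $H$ and $|\mathcal A|$, Theorems 3.1 and 4.1 separate the two algorithms by a factor $(T/\Delta)^{1/28}$, up to logarithms. The separation holds on instances whose rewards do not change at all. Thus small reward drift does not make SW-LSVI-UCB the better method in the worst case.

**Optimality of the Bounds.** Theorems 3.2 and 4.1 give the second row of Table 1. The upper bounds in the other rows are those of Zhong et al. (2021, Section 4.4). Their proof bounds the estimation terms by $\tilde O(\Delta w^{3/2}+T/\sqrt w)$, which gives the stated rate for $w\asymp(T/\Delta)^{1/2}$. The window $(T/\Delta)^{1/4}$ printed in their statements appears to be a misprint.

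Theorem 3.2 also shows that the factor $|\mathcal A|^{CH^2}$ cannot be made polylogarithmic in $|\mathcal A|$. We do not claim that its dependence on $H$ is sharp.

## 5 Proof of Theorem 4.1

The usual analysis needs optimism along the benchmark's trajectories, and drift can destroy it. We instead use only the errors along the agent's own trajectories, which least squares keeps small.

### 5.1 Policy Optimization Term

Fix one MDP $(r,P)$ with rewards in $[0,1]$ and optimal value $V^*$. Let $Q_h^k:\mathcal S\times\mathcal A\to[0,H]$, $k\in[\tau]$, be arbitrary functions. Let $\pi^1$ be uniform and $\pi_h^{k+1}\propto\pi_h^k\exp(\alpha Q_h^k)$. Put $V_h^k=\langle Q_h^k,\pi_h^k\rangle$ and $V_{H+1}^k=0$. Define

$$
z_h^k=Q_h^k-r_h-P_hV_{h+1}^k,\qquad \epsilon_h^k(s)=\mathbb E_{\pi^k}\Big[\sum_{j\ge h}z_j^k(s_j,a_j)^2\,\Big|\,s_h=s\Big].
$$

**Lemma 5.1 (On-policy errors suffice).** If $\alpha H^2\le1$ and $\alpha^2H^2\tau\le\log|\mathcal A|$, then for every $n\le\tau$,

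$$
\sum_{k=1}^n\big(V_1^*-V_1^{\pi^k}\big)(s_1)\le\frac{3H\log|\mathcal A|}{\alpha}+|\mathcal A|^{CH^2}\,\alpha n\sum_{k=1}^n\epsilon_1^k(s_1).
$$

The proof is in Appendix E. While the policy is noticeably suboptimal at a state, the optimal action there keeps a constant probability, so its error is an on-policy error. Once the policy is nearly optimal, approximate monotonicity keeps it so.

### 5.2 Model Prediction Error Term

Fix a segment. Let $\delta$ be the total variation over this segment and the preceding one. These two segments contain all the windows used, and the values of $\delta$ sum to at most $2\Delta$ over the segments.

We define a reference MDP. Its rewards are those of the first episode of the segment. Its kernel is

$$
P_h(s'|s,a)=\min_kP_h^k(s'|s,a),
$$

where $k$ ranges over the segment. The missing mass goes to a new absorbing state, at which the rewards and all $Q_h^k$ are zero. Taking the minimum ensures that each trajectory avoiding the new state is at least as likely in the true MDP as in the reference MDP.

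By Assumption 2.1, the missing mass is at most $\sqrt d\,\delta$. Hence true and reference Bellman backups differ by at most $H\sqrt d\,\delta$, and policy values differ by at most $H^2\sqrt d\,\delta$.

**Lemma 5.2.** Let $R=\beta+\beta'+H\sqrt{2d\log T}+\sqrt d+H\sqrt{dw}\,\delta$. In the reference MDP, summing over the segment,

$$
\mathbb E\sum_k\epsilon_1^k(s_1)\le CHdR^2\log T .
$$

*Proof.* Let $l_h^k=r_h^k+P_h^kV_{h+1}^k-Q_h^k$, so that $|z_h^k|\le|l_h^k|+H\sqrt d\,\delta$.

Apply Lemma A.1 with $\tilde\xi=\xi_h^k$, for which every residual is at most $H\sqrt d\,\delta$ in absolute value. The same calculation without noise bounds the reward error by $(\sqrt d+\sqrt w\,\delta)\|\phi\|_{(\Lambda_h^k)^{-1}}$. Projection does not increase the error, and $|l_h^k|\le H\le R$. So on the event of Lemma A.1,

$$
|l_h^k|\le R\min\{1,\|\phi\|_{(\Lambda_h^k)^{-1}}\}+R\min\{1,\|\eta_h^k\|_{(A_h^k)^{-1}}\}.
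$$

Each window contains all earlier episodes of the segment. The elliptical potential inequality (A.2) therefore gives

$$
\sum_{k,h}l_h^k(s_h^k,a_h^k)^2\le16HdR^2\log T .
$$

The complementary event contributes at most $H^3\le HR^2$ in expectation. Replacing $l$ by $z$ costs a factor $2$ and adds at most $2wH^3d\delta^2\le2HR^2$.

Finally, $z^k$ and $\pi^k$ are determined by the episodes before $k$. By the domination of trajectory probabilities, $\epsilon_1^k(s_1)$ is at most the conditional expectation of $\sum_hz_h^k(s_h^k,a_h^k)^2$ given those episodes. ∎

### 5.3 Combining the Terms

If $\tau<H^2\log|\mathcal A|$, the theorem follows from $\text{D-Regret}(T)\le T$. Otherwise Lemma 5.1 applies to the reference MDP.

Let $L$ denote the prefactor in Theorem 4.1, allowing $C$ to increase. Lemmas 5.1 and 5.2 bound the expected regret of a segment by $L(\sqrt w+w\delta+w^{3/2}\delta^2)$. That regret is also at most $Hw$. Since $\min\{w,w^{3/2}\delta^2\}\le w^{5/4}\delta$, it is at most $L(\sqrt w+w^{5/4}\delta)$. Summing over segments gives

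$$
\mathbb E[\text{D-Regret}(T)]\le L\big(K/\sqrt w+w^{5/4}\Delta\big).
$$

The choice of $w$ completes the proof. ∎

## 6 Conclusion

PROPO and SW-LSVI-UCB share an estimator but have different regret exponents. SW-LSVI-UCB has exponent $3/4$, even on tabular MDPs. PROPO has exponent $5/7$ for a fixed horizon and action set, and loses this advantage with many actions or adversarial rewards. Within the parameter ranges of Section 3, no tuning brings either method to $2/3$. The optimal horizon dependence in Lemma 5.1 remains open, as does the behavior of variants with vanishing regularization and bonuses.

## A Useful Lemmas

Let $G_n=I+\sum_{j\le n}y_jy_j^\top$. We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). If the $y_j$ are predictable and the $\chi_j$ are conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\zeta$, for all $n$,

$$
\Big\|\sum_{j\le n}y_j\chi_j\Big\|_{G_n^{-1}}^2\le\sigma^2\big(\log\det G_n+2\log(1/\zeta)\big).\tag{A.1}
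$$

For arbitrary vectors,

$$
\sum_{j\le n}\min\{1,\|y_j\|_{G_{j-1}^{-1}}^2\}\le2\log\det G_n .\tag{A.2}
$$

Also, since $Y(I+Y^\top Y)^{-1}Y^\top\preceq I$ for every matrix $Y$, all real numbers $u_j$ satisfy

$$
\Big\|\sum_{j\le n}u_jy_j\Big\|_{G_n^{-1}}\le\Big(\sum_{j\le n}u_j^2\Big)^{1/2}.\tag{A.3}
$$

**Lemma A.1.** Let $K\ge2$ and $\beta_0=H\sqrt{2d\log T}$. For each algorithm of Section 2.3, with probability at least $1-K^{-2}$, for all $k,h$ and all $y,\tilde\xi\in\mathbb R^d$,

$$
|y^\top(\hat\xi_h^k-\tilde\xi)|\le\|y\|_{(A_h^k)^{-1}}\Big(\beta_0+\|\tilde\xi\|_2+\Big(\sum_{j\in W_k}u_j^2\Big)^{1/2}\Big).
$$

Here $u_j=\eta_j^\top(\xi_h^j-\tilde\xi)$ is called the *residual* of episode $j$.

*Proof.* Let $\chi_j=V_{h+1}^j(s_{h+1}^j)-\eta_j^\top\xi_h^j$. The function $V_{h+1}^j$ does not depend on the trajectory of episode $j$, so $\chi_j$ is conditionally $H/2$-sub-Gaussian. We have

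$$
A_h^k(\hat\xi_h^k-\tilde\xi)=\sum_{j\in W_k}\eta_j\chi_j+\sum_{j\in W_k}\eta_ju_j-\tilde\xi .
$$

Moreover $\log\det A_h^k\le d\log(1+KH^2)\le2d\log T$. For each $(k,h)$, apply (A.1) with $\zeta=1/(HK^3)$ to the first sum. Apply (A.3) to the second sum, and use $A_h^k\succeq I$ for the last term. ∎

**Conventions for Appendices B–D.** Put $\iota=\log K$. Constants depend only on $\beta$. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in the tuning, $\Delta$ and $|\mathcal A|$. Without loss of generality, $w\le K-1$ and $\tau\le K$.

The states are $s_1,y_0,y_1,x$. We abbreviate $V^k=V_2^k$, $Q^k(a)=Q_1^k(s_1,a)$, $\eta^k(a)=\eta_1^k(s_1,a)$ and $A^k=A_1^k$. The second-step kernel never changes. After the last modified block of episodes, the environment stays fixed.

## B Proof of Theorem 3.1

Let $\varepsilon=(\Delta/(K\iota))^{1/4}$. We prove a lower bound of $c\varepsilon K$.

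Call the two actions at $s_1$ $\mathsf g$ and $\mathsf b$, with ties resolved in favor of $\mathsf b$. There are five state-action pairs, so $d=20$. Assumption 2.1 holds because $\sum_{s'}\|\psi\|_2=4$ and all parameters have norm at most $\sqrt5$. Unspecified transitions are self-loops, and unspecified rewards are zero.

The second-step rewards are $r(y_1)=1$, $r(y_0)=0$ and $r(x)=r$, with $r$ chosen below. If $s$ has $N$ second-step visits in the window, then

$$
V^k(s)=\min\Big\{1,\ \frac{N\,r(s)}{N+1}+\frac{\beta}{\sqrt{N+1}}\Big\}.\tag{B.1}
$$

In particular $V^k(y_1)=V^k(s_1)=1$. The matrix $A^k$ is block diagonal. The block of an action is $I_4+\sum_jV^j(V^j)^\top$, summed over its plays in the window.

### Case 1: $\beta'\ge\varepsilon\sqrt w$

Both actions lead to $y_1$, and the first-step reward of $\mathsf g$ is $\varepsilon/10$. Then $V^k\equiv1$. For an action $a$ with $N$ plays in the window, put $t=(4N+1)^{-1/2}$. Expression (2.1) equals

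$$
\frac{N\,r_1(s_1,a)}{N+1}+\frac{\beta}{\sqrt{N+1}}+1-t^2+2\beta't .
$$

Suppose that $\mathsf b$ is played fewer than $w/4$ times in some $w+1$ consecutive episodes. At the last play of $\mathsf g$ among them, $N_{\mathsf g}>3w/4$ and $N_{\mathsf b}<w/4$. Hence $t_{\mathsf g}\le1/2$ and $t_{\mathsf b}-t_{\mathsf g}\ge1/(5\sqrt w)$. It follows that

$$
(t_{\mathsf b}-t_{\mathsf g})(2\beta'-t_{\mathsf b}-t_{\mathsf g})\ge\frac{\beta'}{10\sqrt w}\ge\frac{\varepsilon}{10}.
$$

So $Q^k(\mathsf b)\ge Q^k(\mathsf g)$, a contradiction. Thus $\mathsf b$ is played at least $K/16$ times, and the regret is at least $\varepsilon K/160$.

### Case 2: $\beta'<\varepsilon\sqrt w$

Here $w\ge\varepsilon^{-2}$. Set $\gamma=\varepsilon\iota$, which is $o(1)$.

**The state $x$.** Let $n_0=\lceil4\beta^2\rceil$, $t_N=(N+1)^{-1/2}$ and $F(t)=r(1-t^2)+\beta t$. By (B.1), $V^k(x)=\min\{1,F(t_N)\}$. Choose

$$
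r=\frac{1-\gamma-\beta t_{n_0}}{1-t_{n_0}^2}\in(0,1),
$$

so that $F(t_{n_0})=1-\gamma$.

We have $F'(t)\ge1-2t$ and $t_{n_0-1}\le1/2$. So $F(t_{n_0-1})$, $F(t_{n_0})$ and $F(t_{n_0+1})$ decrease in steps of at least a constant. In particular $F(t_{n_0-1})\ge1$. Since $F$ is concave and $F(1)\ge1$,

$$
V^k(x)=\begin{cases}1,&N<n_0,\\1-\gamma,&N=n_0,\\1-\sigma,&N=n_0+1,\end{cases}\qquad\text{for some }\sigma\in[c,1].
$$

**The instance.** Action $\mathsf b$ has reward $0$ and leads to $y_1$. Its regression is noiseless and its parameter has norm one, so its prediction error is at most $\|\eta^k(\mathsf b)\|_{(A^k)^{-1}}$. Since $\beta'\ge1$, we always have $Q^k(\mathsf b)\ge1$.

Action $\mathsf g$ has first-step reward $1/2+\sigma/4$. Define

$$
p=\tfrac12e_{y_1}+\tfrac12e_{y_0},\qquad p'=\tfrac{1-\gamma}2e_{y_1}+\tfrac{1+\gamma}2e_{y_0},\qquad \tilde p=\tfrac12e_x+\tfrac12e_{y_0}.
$$

Let $\ell=\lfloor w/6\rfloor$ and $m=2\lfloor c_0\ell\rfloor$, where $c_0\le1/2$ is a small constant. A cycle has $3w$ episodes, in five phases.

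| Phase | Length | Next-state law under $\mathsf g$ |
|---|---|---|
| I | $2\ell$ | $p$ |
| II | $m$ | $p+(e_x-e_{y_1})/m$ |
| III | $\ell$ | $p'$ |
| IV | $m$ | $p'+(e_x-e_{y_1})/m$ |
| V | the rest | $p$ |

A cycle uses variation at most $\sqrt2\gamma+4\sqrt2/m\le2\gamma$. In every episode, $\mathsf g$ is better than $\mathsf b$ by at least $\sigma/4-\gamma/2-1/m\ge\sigma/8$.

Visits to $x$ occur only in the first $w$ episodes of a cycle. Hence the last $w$ episodes have $V^k(x)=1$ and law $p$.

**A favorable event.** For each of phases II and IV, draw $m$ independent coins with bias $1/m$. The $i$-th play of $\mathsf g$ in the phase leads to $x$ exactly when the $i$-th coin shows heads. Consider the following conditions.

1. Phase II has exactly $n_0$ heads, all among its first $m/2$ coins. Phase IV has a head among its first $m/2$ coins.
2. In the first $\ell$ episodes of the cycle, the number of visits to $y_0$ is at least half the number of plays of $\mathsf g$, minus $\ell/8$.
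3. The event of Lemma A.1 holds.

The first condition has probability at least $c$. The second fails with probability $o(1)$ by Azuma's inequality, and so does the third. Thus all three hold with constant probability.

We claim that they force at least $m/2$ plays of $\mathsf b$ in the first $w$ episodes of the cycle. Suppose otherwise.

**The estimate for $\mathsf g$.** The first $\ell$ episodes contain at least $\ell/2$ plays of $\mathsf g$ and at least $\ell/8$ visits to $y_0$. From then until position $w$, both $V^k(y_0)$ and the reward bonus of $\mathsf g$ are at most $\rho=\beta\sqrt{8/\ell}$.

Phase II contains exactly $n_0$ visits to $x$. Let $k_0$ be the first visit to $x$ in phase IV. The episodes $k_0+1,\dots,k_0+\ell$ lie among the first $w$ of the cycle. We show by induction that $\mathsf b$ is played in all of them.

Let $k$ be such an episode, and suppose that $\mathsf g$ has not been played since $k_0$. Then $V^k(x)=1-\sigma$. Let $\tilde\xi$ be the true parameter with the row of $\mathsf g$ replaced by $\tilde p$. The residuals in $W_k$ vanish for plays of $\mathsf b$ and for episodes before phase II. In absolute value, they are at most $\gamma$ in phases II and IV, and at most $\gamma\rho$ in phase III. Hence

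$$
\sum_{j\in W_k}u_j^2\le2m\gamma^2+8\beta^2\gamma^2\le3m\gamma^2 .
$$

Let $\|\cdot\|_*$ be the norm defined by the inverse of the $\mathsf g$-block of $A^k$. Let $\bar V$ and $\bar V'$ be the averages of $V^j$ over the plays of $\mathsf g$ in the second half of phase I and in phase III, respectively. Each average has at least $\ell/2$ terms, so (A.3) gives $\|\bar V\|_*,\|\bar V'\|_*\le\rho$. Comparing coordinates,

$$
V^k=\bar V+\frac\sigma\gamma(\bar V'-\bar V)+t\,e_{y_0}\qquad\text{with }|t|\le\rho+\rho/\gamma .
$$

As $\|e_{y_0}\|_*\le1$, this yields $\|V^k\|_*\le5\rho/\gamma$. By Lemma A.1,

$$
\begin{aligned}
Q^k(\mathsf g)&\le\Big(\frac12+\frac\sigma4+\rho\Big)+\frac{1-\sigma+\rho}2+\frac{5\rho}\gamma\big(\beta'+\beta_0+\sqrt5+\gamma\sqrt{3m}\big)\\
&\le1-\frac\sigma4+C\sqrt{c_0}+o(1).
\end{aligned}
$$

The last step uses $(\beta'+\beta_0)/\sqrt w\le C\varepsilon\sqrt\iota=o(\gamma)$. For small $c_0$ we get $Q^k(\mathsf g)<1\le Q^k(\mathsf b)$, which completes the induction. So $\mathsf b$ is played $\ell\ge m/2$ times. This contradiction proves the claim.

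**Summing over cycles.** Each cycle whose first $w$ episodes fit in $[K]$ has expected regret at least $cw$. At least $K/(4w)$ such cycles fit, and the budget allows $\lfloor\Delta/(2\gamma)\rfloor$ of them. The expected regret is therefore at least

$$
c\min\{K,\Delta w/\gamma\}\ge c\min\{K,\Delta/(\varepsilon^3\iota)\}=c\,\varepsilon K .\qquad∎
$$

## C Proof of Theorem 3.2

Define

$$
\varepsilon=\min\Big\{|\mathcal A|^{1/7}(\Delta/K)^{2/7},\ (\Delta/(K\iota))^{1/4}\Big\},\qquad \gamma=\max\Big\{\sqrt{\varepsilon/|\mathcal A|},\ \varepsilon\iota\Big\}.
$$

Then $\varepsilon^3\gamma=\Delta/K$ and $\varepsilon,\gamma=o(1)$. We prove a lower bound of $c\varepsilon K$.

**Common structure.** One action is called $\mathsf g$. The others have identical features, and each is called $\mathsf b$.

Each transition parameter is a probability vector on the first three coordinates. Put $\mathbf 1=e_1+e_2+e_3$. The states $y_0,y_1,x$ are absorbing, with $\psi(s,a,s)=\mathbf 1$. We specify the features of the transitions from $s_1$ to $y_1$ and $x$, and set

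$$
\psi(s_1,a,y_0)=\math1_{\phantom{.}}\!\!\!\!\phantom{.}\mathbf 1-\psi(s_1,a,y_1)-\psi(s_1,a,x).
$$

Unspecified features are zero. All entries will be nonnegative, so $\sum_{s'}\|\psi\|_2\le3=\sqrt d$.

Set $\phi(y_0,\cdot)=0$, $\phi(y_1,\cdot)=e_1$, $\phi(x,\cdot)=e_2$ and $\theta_2^k=e_1+r^ke_2$, where $r^k\in[0,1]$ is zero unless specified. Then $V^k(y_0)=0$ and $V^k(y_1)=1$. The vectors $\phi(s_1,a)$ and $\theta_1^k$ will be multiples of $e_3$.

Let $i_k$ be the number of earlier episodes in the segment of $k$. Let $X^k$ be the sum of $Q^j(\mathsf g)-Q^j(\mathsf b)$ over those episodes. Each summand lies in $[-2,2]$, and

$$
\pi_1^k(\mathsf g|s_1)=\big(1+(|\mathcal A|-1)e^{-\alpha X^k}\big)^{-1}.\tag{C.1}
$$

We consider four cases, each assuming that the earlier ones fail.

### Case 1: $\beta'\ge\varepsilon\sqrt w$

Take $\psi(s_1,\mathsf b,y_1)=e_1$, $\phi(s_1,\mathsf g)=ge_3$ and $\xi_1^k=\theta_1^k=e_3$, where $g=\varepsilon/(2+2\beta)$. The values of $\mathsf g$ and $\mathsf b$ are $g$ and $0$. All transition targets vanish, so

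$$
Q^k(\mathsf b)\ge\min\{2,\beta'/\sqrt{w+1}\}\ge(1+\beta)g\ge Q^k(\mathsf g).
$$

Thus $X^k\le0$, and the regret is at least $gK/2$.

### Case 2: $1+1/\alpha\ge c_1\varepsilon\tau$

Here $c_1\le1$ is a small constant, fixed in Case 4. Use the preceding instance with $g=1$. When $i_k\le1/\alpha$, we have $\alpha X^k\le2$, and the regret of the episode is at least $1/(1+e^2)$. The total is at least $cK\min\{1,(1+1/\alpha)/\tau\}\ge cc_1\varepsilon K$.

### Case 3: $\tau\ge w/(100\gamma)$ or $\tau\ge K/8$

Take

$$
\psi(s_1,\mathsf g,y_1)=e_1,\quad\psi(s_1,\mathsf b,y_1)=e_1/2,\quad\phi(s_1,\mathsf g)=e_3/2,\quad\phi(s_1,\mathsf b)=e_3 .
$$

In the first half of a modified segment, use $(\theta_1^k,\xi_1^k)=(e_3,e_3)$. Then $\mathsf b$ is better by $1/2$. In the second half, use $(0,e_1)$. Then $\mathsf g$ is better by $1/2$. Each modified segment uses variation at most $5$ and path length at most $4$.

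Suppose that the window consists of $n\ge\varepsilon w$ episodes of the first kind. Then $Q^k(\mathsf b)\ge1$ and

$$
Q^k(\mathsf g)\le\tfrac12+(\beta+2\beta')/\sqrt n\le\tfrac12+(\beta+2)\sqrt\varepsilon\le\tfrac34 .
$$

If $\tau\ge w/(100\gamma)$, this applies to all but $o(\tau)$ episodes in the first half of every modified segment. If $\tau\ge K/8$, it does so in the first segment.

In such a segment, $X^k\le-\tau/10$ at the midpoint, so $X^k\le0$ for the next $\lfloor\tau/20\rfloor$ episodes. The segment has regret at least $c\tau$. If $\tau\ge K/8$, one segment suffices. Otherwise modify the first $\min\{\lfloor\Delta/5\rfloor,\lfloor K/\tau\rfloor\}$ segments. Since $w\ge\varepsilon^{-2}$, the regret is at least $c\min\{\Delta w/\gamma,K\}\ge c\varepsilon K$.

### Case 4: the remaining tunings

We now have

$$
1\le\beta'<\varepsilon\sqrt w,\qquad 1+1/\alpha<c_1\varepsilon\tau,\qquad \tau<\min\{w/(100\gamma),K/8\}.\tag{C.2}
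$$

**Features.** Take $\phi(s_1,\cdot)=0$, $\theta_1^k=0$ and

$$
\psi(s_1,\mathsf b,y_1)=e_1,\qquad\psi(s_1,\mathsf g,y_1)=\frac{e_1+e_2}2,\qquad\psi(s_1,\cdot,x)=\frac{e_2}2 .
$$

The regression features lie in the first two coordinates:

$$
\eta^k(\mathsf b)=\Big(1,\frac{V^k(x)}2\Big),\qquad\eta^k(\mathsf g)=\Big(\frac12,\frac{1+V^k(x)}2\Big).\tag{C.3}
$$

For $v\in[0,1/2]$, define

$$
\tilde\xi=\big(\tfrac14,\tfrac18,\tfrac58\big),\qquad\xi(v)=\big(\tfrac14-\tfrac v8,\tfrac38,\tfrac38+\tfrac v8\big).
$$

Whatever the value of $x$, action $\mathsf g$ is worse than $\mathsf b$ by $1/16$ under $\tilde\xi$. It is better by at least $1/16$ under $\xi(v)$. On the other hand,

$$
\eta^k(\mathsf b)^\top(\xi(v)-\tilde\xi)=(V^k(x)-v)/8 .\tag{C.4}
$$

So if $v$ tracks $V^k(x)$, the data from $\mathsf b$ fit $\tilde\xi$.

**Schedule.** Let $\ell=\lfloor w/8\rfloor$ and $M=\lfloor\min\{w/(100\gamma),K/4\}\rfloor$. A cycle has three stages.

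1. *Rest*: $w$ episodes with $r^k=0$ and $\xi_1^k=\tilde\xi$. The first cycle omits this stage.
2. *Preparation*: $\xi_1^k=\tilde\xi$ for $3\ell$ episodes, and then until the next restart time.
3. *Trap*: $M$ episodes, beginning at that restart, with $\xi_1^k=\xi(v^k)$.

The reward $r^k$ starts the preparation at zero and increases until the trap ends. Its increment is $\gamma'/w$ within distance $2w$ of a restart time and $\gamma/w$ elsewhere, where $\gamma'=\gamma\max\{1,\tau/w\}$.

The probability $\omega_k$ of reaching $x$ does not depend on the action. It equals $3/16$ in traps and $1/16$ elsewhere. Define the deterministic sequence

$$
v^k=\sum_{j\in W_k}\omega_jr^j\Big/\sum_{j\in W_k}\omega_j .
$$

The last two stages have total length $n\le3w/(100\gamma)$. The increments $\gamma/w$ therefore sum to at most $0.03$. If $\tau>w$, the larger increments sum to at most $((n+4w)/\tau+1)\cdot5\gamma\tau/w\le1/4$. Hence $r^k,v^k\in[0,1/2]$.

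**The trend in $v^k$.** During the last two stages, $r^j$ is nondecreasing on $W_k\cup\{k\}$. Dropping the oldest episode cannot lower the average, so

$$
v^{k+1}-v^k\ge(r^k-v^k)/(3w)\ge0 .
$$

If the last $\ell$ increments of $r$ are at least $s$, then $r^k-v^k\ge s\ell^2/(6w)$, and therefore

$$
v^{k+1}-v^k\ge cs .\tag{C.5}
$$

In one cycle, the rewards use variation at most $1$. The kernel makes two jumps of norm at most $0.36$, and it drifts by at most $0.09$ because $v^k$ is monotone. So a cycle uses variation at most $2$ and path length at most $4$.

**A favorable event.** For $k$ in a trap, put $\gamma_k=\gamma'$ if $[k-2w,k]$ contains a restart time, and $\gamma_k=\gamma$ otherwise.

Visits to $x$ are independent Bernoulli variables with means $\omega_j$. If $N$ is their number in $W_k$ and $S$ is their total reward, then $V^k(x)=\min\{1,S/(N+1)+\beta/\sqrt{N+1}\}$. Apply Hoeffding's inequality to $S$ and $N$. With probability at least $1-K^{-2}$, for all $k>\ell$,

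$$
|V^k(x)-v^k|\le\rho:=C\sqrt{\iota/w}=o(\gamma).\tag{C.6}
$$

Draw independent uniform variables $U_j$, and let PROPO play $\mathsf g$ exactly when $U_j\le\pi_1^j(\mathsf g|s_1)$. Put

$$
q_j=\frac2{|\mathcal A|}e^{-\alpha i_j/32},\qquad n_k=\sum_{j\in W_k}\mathbb 1\{U_j\le q_j\}.
$$

A window meets at most $w/\tau+2$ segments. By (C.2),

$$
\mathbb E\,n_k\le\Big(\frac w\tau+2\Big)\frac2{|\mathcal A|}\Big(1+\frac{32}\alpha\Big)\le64c_1\gamma^2(w+2\tau)\le192c_1w\gamma'^2 .
$$

If $[k-2w,k]$ contains no restart time, then $i_j\ge w$ throughout $W_k$. Also $\alpha w\ge w/(\varepsilon\tau)\ge100\iota$. In that case $\mathbb E\,n_k\le1$. By a Chernoff bound, with probability at least $1-K^{-2}$, every trap episode satisfies

$$
n_k\le Cc_1w\gamma_k^2+C\iota .\tag{C.7}
$$

We work on the event where (C.6), (C.7) and Lemma A.1 all hold.

**The design matrix.** Let $k$ be a trap episode. The last $3\ell$ increments of $r$ are at least $\gamma_k/w$. By (C.5) and (C.6),

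$$
V^{j+\ell}(x)-V^j(x)\ge c\gamma_k\qquad\text{for }k-2\ell\le j<k-\ell .
$$

Whichever actions were played, (C.3) gives

$$
|\det(\eta_j,\eta_{j+\ell})|\ge|V^{j+\ell}(x)-V^j(x)|/4 .
$$

The features are bounded. So $\eta_j\eta_j^\top+\eta_{j+\ell}\eta_{j+\ell}^\top\succeq c\gamma_k^2I$ on the first two coordinates. Summing over these $\ell$ disjoint pairs, for every action $a$,

$$
\|\eta^k(a)\|_{(A^k)^{-1}}\le C/(\gamma_k\sqrt w).\tag{C.8}
$$

**Induction through the trap.** We claim that every trap episode satisfies

$$
Q^k(\mathsf g)\le Q^k(\mathsf b)-1/32 .\tag{C.9}
$$

Suppose this holds at the earlier episodes of the trap. The trap begins at a restart, so these episodes have $X^j\le-i_j/32$. By (C.1), $\pi_1^j(\mathsf g|s_1)\le q_j$ for each of them. The window contains no episode of an earlier trap, so it contains at most $n_k$ trap plays of $\mathsf g$.

The residuals relative to $\tilde\xi$ vanish outside traps. In a trap, their absolute value is at most $\rho$ for $\mathsf b$, by (C.4), and at most $1$ for $\mathsf g$. Lemma A.1, (C.7) and (C.8) give

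$$
|Q^k(a)-\eta^k(a)^\top\tilde\xi|\le\frac C{\gamma_k\sqrt w}\big(\beta'+\beta_0+1+\rho\sqrt w+\sqrt{n_k}\big)\le C\sqrt{c_1}+o(1).
$$

Here we used $\gamma\sqrt w\ge\iota\beta'$. The constant $C$ does not depend on $c_1$. Choose $c_1$ so that the right side is at most $1/64$. This proves (C.9).

**Summing over cycles.** On the favorable event, each trap episode plays $\mathsf b$ with probability at least $1/2$, so it has regret at least $1/32$. All other episodes have nonnegative regret.

The first cycle has length at most $3\ell+\tau+M\le K$, and every cycle has length at most $CM$. Use as many cycles as fit, up to $\lfloor\Delta/4\rfloor$. The expected regret is at least

$$
c\min\{K,\Delta M\}\ge c\min\{K,\Delta/(\varepsilon^2\gamma)\}=c\,\varepsilon K .\qquad∎
$$

## D Proof of Theorem 3.3

Set $\varepsilon=(\Delta/(K\iota))^{1/4}$ and $\gamma=\varepsilon\iota$, so that again $\varepsilon^3\gamma=\Delta/K$. Every inequality in Cases 1–3 of Appendix C remains true when the reward estimate and its bonus are replaced by the exact reward. We may therefore assume (C.2).

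Use the cycles of Case 4 with the following changes.

- Every increment of $r^k$ is $\gamma/w$, and the trap parameter is $\xi(r^k)$.
- Set $\phi(s_1,\mathsf b)=e_3$.
- Call a trap episode *blank* if $i_k<b:=\lceil4\iota/\alpha\rceil$. In blank episodes, use $\theta_1^k=e_3$ and $\theta_2^k=0$.

The benchmark plays $\mathsf g$ in traps and $\mathsf b$ elsewhere. As before, $\Delta_P,P_T\le\Delta$.

In a blank episode, $\eta^k(\cdot)=0$, $Q^k(\mathsf b)=1$ and $Q^k(\mathsf g)=0$. In any other episode, $V^k(x)=r^k$. By (C.4), the only nonzero residuals relative to $\tilde\xi$ come from non-blank trap plays of $\mathsf g$.

By (C.2), $b\le4c_1\gamma\tau\le c_1w/25$. For small $c_1$, any $n\ge\ell$ consecutive episodes thus contain at most $(n/\tau+2)b\le n/100$ blank ones. At least half of the pairs used for (C.8) contain no blank episode. Hence (C.8) holds with $\gamma_k=\gamma$.

Work on the event that Lemma A.1 holds and every $U_j$ exceeds $K^{-4}$. It has probability at least $1-2K^{-2}$. We prove (C.9) by induction for the non-blank trap episodes.

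If (C.9) holds at the earlier ones, then $X^j\le-b$ at every non-blank trap episode $j\le k$. So $\pi_1^j(\mathsf g|s_1)\le K^{-4}$, and $\mathsf g$ is not played there. All residuals in $W_k$ vanish. Lemma A.1 then gives

$$
|Q^k(a)-\eta^k(a)^\top\tilde\xi|\le C(\beta'+\beta_0+1)/(\gamma\sqrt w)=o(1),
$$

which proves (C.9).

Each non-blank trap episode has regret at least $1/17$, and each blank one has regret at least $-1$. A trap therefore contributes at least $M/25$. Regret outside traps is nonnegative. The complementary event lowers the expectation by at most $2/K$. Summing over cycles as in Appendix C gives $c\varepsilon K$. ∎

## E Proof of Lemma 5.1

Put $g_h^k=V_h^*-V_h^{\pi^k}$ and $D_h^k=Q_h^k-Q_h^{\pi^k}$. Define $\epsilon_h^k(s,a)$ like $\epsilon_h^k(s)$, conditioning also on $a_h=a$. Unrolling the Bellman equation shows that $D_h^k(s,a)$ is the conditional expectation of $\sum_{j\ge h}z_j^k$ under $\pi^k$. By the Cauchy–Schwarz inequality,

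$$
D_h^k(s,a)^2\le H\epsilon_h^k(s,a).\tag{E.1}
$$

**Step 1: approximate monotonicity.** Fix a step and a state, and omit them from the notation. For $t\in[0,\alpha]$, let $\mu_t\propto\pi^k\exp(tQ^k)$. Then $\mu_t\le e^{\alpha H}\pi^k$, and

$$
\begin{aligned}
\langle Q^{\pi^k},\pi^{k+1}-\pi^k\rangle&=\int_0^\alpha\big(\mathrm{Var}_{\mu_t}(Q^k)-\mathrm{Cov}_{\mu_t}(Q^k,D^k)\big)\,dt\\
&\ge-\frac14\int_0^\alpha\mathrm{Var}_{\mu_t}(D^k)\,dt\ \ge\ -\frac\alpha4e^{\alpha H}\,\mathbb E_{\pi^k}[(D^k)^2].
\end{aligned}
$$

The performance difference identity expresses $V_h^{\pi^{k+1}}(s)-V_h^{\pi^k}(s)$ as the expected sum of these inner products along a trajectory of $\pi^{k+1}$. Change this trajectory law to that of $\pi^k$. Together with the factor $e^{\alpha H}$ above, the change costs at most $e^{\alpha H^2}\le e<4$. Using (E.1), we obtain

$$
g_h^{k+1}(s)\le g_h^k(s)+\alpha H^2\epsilon_h^k(s).\tag{E.2}
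$$

**Step 2: backward induction.** Define

$$
E_h^n(s)=\alpha\sum_{k\le n}\epsilon_h^k(s),\qquad \kappa_h=3(H-h+1)\log|\mathcal A|,
$$

and let $b_{H+1}=0$ and $b_h=(b_{h+1}+H)e^{\kappa_h}+H^2$. We prove that, for all $s$ and $n\le\tau$,

$$
\alpha\sum_{k\le n}g_h^k(s)\le\kappa_h+b_h\,\alpha n\,E_h^n(s).\tag{E.3}
$$

Since $b_1\le|\mathcal A|^{CH^2}$, the case $h=1$ gives the lemma. The case $h=H+1$ is trivial.

Assume (E.3) at step $h+1$, and fix $s$ and $n$. Let $a^*$ be an optimal action at $(h,s)$. Put

$$
E=E_h^n(s),\qquad p=e^{-\kappa_h},\qquad u=(b_{h+1}+H)E/p .
$$

By Hoeffding's lemma, the logarithm of the normalizing constant in the $k$-th update is at most $\alpha V_h^k(s)+\alpha^2H^2/8$. Hence, for $m\le n$,

$$
\log\pi_h^{m+1}(a^*|s)\ge-\tfrac98\log|\mathcal A|+\alpha\sum_{k\le m}\big(Q_h^k(s,a^*)-V_h^k(s)\big).
$$

The summand equals

$$
g_h^k(s)-(P_hg_{h+1}^k)(s,a^*)+D_h^k(s,a^*)-\langle D_h^k(s,\cdot),\pi_h^k(\cdot|s)\rangle .
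$$

Suppose that $\pi_h^k(a^*|s)\ge p$ for all $k\le m$. Then

$$
(P_h\epsilon_{h+1}^k)(s,a^*)\le\epsilon_h^k(s,a^*)\le\epsilon_h^k(s)/p .
$$

The induction hypothesis, applied with $m$ in place of $n$, gives

$$
\alpha\sum_{k\le m}(P_hg_{h+1}^k)(s,a^*)\le\kappa_{h+1}+b_{h+1}\,\alpha mE/p .
$$

By (E.1) and the Cauchy–Schwarz inequality, the two terms involving $D$ contribute in absolute value at most

$$
2\alpha\sum_{k\le m}\sqrt{H\epsilon_h^k(s)/p}\le2\sqrt{\alpha mHE/p}\le1+\alpha mHE/p .
$$

Since $1+\frac98\log|\mathcal A|\le3\log|\mathcal A|$, these bounds combine to

$$
\log\pi_h^{m+1}(a^*|s)\ge-\kappa_h+\alpha\sum_{k\le m}\big(g_h^k(s)-u\big).\tag{E.4}
$$

Let $m_0\in\{0,\dots,n\}$ be the largest integer such that $g_h^k(s)\ge u$ for all $k\le m_0$. Initially $\pi_h^1(a^*|s)=1/|\mathcal A|\ge p$. By induction on $m$, inequality (E.4) holds and $\pi_h^{m+1}(a^*|s)\ge p$ for every $m\le m_0$. The left side of (E.4) is nonpositive, so

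$$
\alpha\sum_{k\le m_0}g_h^k(s)\le\kappa_h+\alpha m_0u .
$$

If $m_0<n$, then $g_h^{m_0+1}(s)<u$. By (E.2), $g_h^k(s)\le u+H^2E$ for all $m_0<k\le n$. Adding the two ranges gives

$$
\alpha\sum_{k\le n}g_h^k(s)\le\kappa_h+\alpha n(u+H^2E)=\kappa_h+b_h\,\alpha nE ,
$$

which is (E.3). ∎
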